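\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MARK}{\mathrm{MARK}}
\newcommand{\UMARK}{\mathrm{UMARK}}

\title{Read Each Query Twice:\\ A Short Analysis of Randomized File-Bundle Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In file-bundle caching, a query asks for $l$ pages at once and costs one unit unless all of them are cached. The main theorem of Qin and Etesami states that a query-wise marking algorithm with a cache of size $k$, compared with an offline cache of size $h<k$, is $2l(\ln\frac{k}{k-h}-\ln\ln\frac{k}{k-h}+\frac12)$-competitive when $\frac{k}{k-h}\ge e$, and $2l$-competitive otherwise. We give a short proof of this bound for all $l\le h<k$, after adding one tie-breaking rule to the algorithm. With this rule, the algorithm is the classical marking algorithm reading every query twice, so bundles disappear from the analysis. Some correction is necessary: without the rule, the bound is false for fixed $l\ge4(k-h)$ and large $k$. It does hold without the rule when $k-h\ge 4(l-1)$ or $\frac{k}{k-h}<e$. We also give a short proof of the companion lower bound, in the slightly stronger form $l(L-\ln L-1)$, for $L=\ln\frac{k+1}{k-h+l+1}\ge2$ and at least $3k$ pages.
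\end{abstract}

\section{Introduction}

A cache holds a few pages of a large data set, and a caching algorithm must choose these pages without seeing future requests. In classical paging each request names one page. A job in a data grid, however, may need several files to be present together before it can run \cite{otoo}. This leads to \emph{file-bundle caching}, in which a query is a set of $l$ pages and the cost is the number of queries that are not entirely in the cache on arrival.

Qin and Etesami \cite{QE} studied randomized algorithms for this problem when the online cache has size $k$ and the offline cache has size $h<k$. Their upper bound is exactly $l$ times Young's bound for classical paging \cite{Y91}. This paper gives a simple reason for that factor. Hand the pages of each query to the classical marking algorithm one at a time, and then hand them over again. After the second pass the whole query is in the cache. Every missed query causes at least one page fault, while the offline optimum loads at most $l$ pages per missed query. What remains is a statement about single pages, which we prove in a few lines.

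\subsection{Related Work}

The comparison of caches of different sizes goes back to Sleator and Tarjan \cite{ST}, who found the optimal deterministic ratio $\frac{k}{k-h+1}$. Fiat et al.\ \cite{Fiat} introduced the marking algorithm and proved it $2H_k$-competitive for $h=k$, where $H_k$ is the $k$th harmonic number. Young \cite{Y91} obtained the case $l=1$ of the upper bound considered here, with a lower bound about half as large. Two ingredients of our proof come from this line of work: the estimate of the faults in one phase \cite{Fiat,Y94}, and the count of offline loads over two consecutive phases \cite[Lemma 3.3]{Y94}. We prove both again below.

The closest work is \cite{QE}, which contains the only analysis of these bounds for $l>1$ that we know of. We refer throughout to its arXiv version. Its upper bound divides the input into phases of whole queries, sorts the queries of a phase into two types, assumes a worst-case order for them, estimates hypergeometric probabilities, and maximizes a ratio through a transcendental equation. Its lower bound uses an adversary that tracks the distribution of the online cache and repeats requests until certain probabilities are within $\delta$ of one. It then lets $\delta\to0$ and solves a second optimization problem.

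Our lower bound keeps the opening bundles, the $l-1$ padding pages and essentially the choice of parameter from \cite{QE}. It replaces the adversary by uniformly random requests, as in Raghavan's proof of the classical $H_k$ lower bound by Yao's method (see \cite[Chapter 13]{MR}). Chrobak et al.\ \cite{Chrobak} give a reduction to paging for a different kind of set request, which any one of its pages can serve.

\subsection{Contributions and Organization}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:hk} contains the two main proofs.
\begin{enumerate}
\item Theorem~\ref{thm:upper} gives the upper bound of \cite[Theorem 4.3]{QE}, with the same constants and for all $l\le h<k$, for query-wise marking with one tie-breaking rule. Reading each query twice removes the query types, the reordering and the hypergeometric estimate. The inequality $\ln y\le y-1$ replaces the optimization.
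\item Theorem~\ref{thm:lower} gives the lower bound $l(L-\ln L-1)$ when $L=\ln\frac{k+1}{k-h+l+1}\ge2$ and there are at least $3k$ pages. This exceeds the bound of \cite[Theorem 4.4]{QE} by $l-1$. Remark~\ref{rem:range} discusses smaller $L$.
\end{enumerate}
Section~\ref{sec:conclusion} concludes.

The tie-breaking rule corrects an error. The proof in \cite{QE} takes every completed phase to contain $k$ distinct pages, whereas a phase of whole queries may contain only $k-l+1$. Appendix~I shows that the bound still holds for the original algorithm if $k-h\ge4(l-1)$ or $\frac{k}{k-h}<e$, and that it fails for fixed $l\ge4(k-h)$ and large $k$. So the theorem cannot be proved for all parameters exactly as printed. Section~\ref{sec:hk} does not depend on the appendix.

\section{Problem Formulation}\label{sec:model}

Fix integers $1\le l\le h<k$, and write $d=k-h$. There are $N$ pages, and the input $\sigma$ is a finite sequence of \emph{queries}, each a set of $l$ pages. A query contained in the cache costs nothing and leaves the cache unchanged. Any other query is a \emph{miss} and costs one unit. The algorithm must then load the absent pages of the query and evict equally many pages outside the query.

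An online algorithm has a cache of size $k$, and $\OPT(\sigma)$ is the least cost of serving $\sigma$ offline with a cache of size $h$. Both caches start full, with arbitrary contents. A randomized algorithm $\ALG$ is \emph{$r$-competitive} if there is a constant $c$ such that
\[
\E[\ALG(\sigma)]\le r\cdot\OPT(\sigma)+c\qquad\text{for every fixed }\sigma .
\]
Our upper bounds hold without change for queries of at most $l$ pages.

\section{Generalized $(h,k)$-Paging Problem}\label{sec:hk}

\subsection{Marking Algorithm}

We state the classical algorithm first and the query-wise algorithm second. Both start with no marks, and both always hold every marked page in the cache.

\begin{algorithm}[H]
\caption{Classical Marking \cite{Fiat}}\label{alg:classic}
To \emph{read} a page $p$:
\begin{enumerate}
\item If $p$ is unmarked and $k$ pages are marked, erase all marks. A new \emph{phase} begins with this reading.
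\item If $p$ is not cached (a \emph{fault}), load it in place of a uniformly random unmarked page.
\item Mark $p$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{Query-wise Marking ($\MARK$)}\label{alg:query}
To serve a query $Q$ when the set of marked pages is $M$:
\begin{enumerate}
\item If $|M\cup Q|>k$, \emph{evict the cached pages outside $M\cup Q$}, and erase all marks.
\item Load the absent pages of $Q$, mark all of $Q$, and evict uniformly random unmarked pages until $k$ pages remain.
\end{enumerate}
\end{algorithm}

Without the clause in italics, Algorithm~\ref{alg:query} is the algorithm of \cite{QE}. The clause is our tie-breaking rule. It does not change how many pages are evicted for the query, only which ones go first.

\begin{lemma}\label{lem:twice}
Serving $Q$ by Algorithm~\ref{alg:query} gives the same marks, and the same distribution of the cache, as making two passes over the pages of $Q$ with Algorithm~\ref{alg:classic}.
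\end{lemma}

\begin{proof}
If $|M\cup Q|\le k$, the two passes erase no marks and end with marked set $M\cup Q$. They treat all cached pages outside $M\cup Q$ alike, so the survivors among these pages form a uniformly random subset of the required size.

If $|M\cup Q|>k$, the marks are erased during the first pass. Just before that, all $k$ cached pages are marked, so the cache contains $M$ and is contained in $M\cup Q$. From then on only pages of $Q$ get marks. Hence there is no further erasure, and the second pass ends with marked set $Q$. By symmetry, the rest of the cache is a uniformly random subset of $M\setminus Q$ of the required size.

In both cases this is the outcome of Algorithm~\ref{alg:query}.
\end{proof}

\begin{example}
For $k=3$, the queries $\{1,2\},\{3,4\}$ are read as
\[
\underbrace{1\;\;2\;\;1\;\;2\;\;3}_{\text{Phase 1}}\;\;\underbrace{4\;\;3\;\;4}_{\text{Phase 2}}.
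\]
The first reading of page $3$ fills Phase~1 to exactly $k$ distinct pages. The second brings page $3$ back if page $4$ has displaced it.
\end{example}

\begin{lemma}\label{lem:phase}
Suppose Algorithm~\ref{alg:classic} starts with cache $B$ and no marks, and reads a fixed sequence with at most $k$ distinct pages, of which $m\ge1$ lie outside $B$. Then, for every real $\rho$, the expected number of faults on pages of $B$ is at most $(\rho-1)m+ke^{-\rho}$.
\end{lemma}

\begin{proof}
A page can fault only at its first reading, and at most $m$ pages of $B$ are absent at any time. When $n$ pages of $B$ are still unread, each of them is therefore absent with probability at most $m/n$, by symmetry. At most $k-m$ pages of $B$ are read, so the expectation is at most
\[
\sum_{n=m+1}^{k}\frac mn\;\le\; m\ln\frac km\;=\;\rho m+m\ln\frac{ke^{-\rho}}{m}\;\le\;(\rho-1)m+ke^{-\rho},
\]
where the last step is $\ln y\le y-1$.
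\end{proof}

\begin{theorem}\label{thm:upper}
Let $\lambda=\ln\frac{k}{k-h}$. Put $\rho=\lambda-\ln\lambda+\frac12$ if $\lambda\ge1$, and $\rho=1$ otherwise. Then, for every $\sigma$, Algorithm~\ref{alg:query} satisfies
\[
\E[\MARK(\sigma)]\le 2l\rho\cdot\OPT(\sigma)+k .
\]
\end{theorem}

\begin{proof}
All we need about $\rho$ is that $ke^{-\rho}\le\rho d$. This is clear if $\lambda<1$. Otherwise $\ln\lambda\le\lambda/e$ gives $ke^{-\rho}=d\lambda/\sqrt e\le d\lambda(1-1/e)\le\rho d$.

By Lemma~\ref{lem:twice} we may run Algorithm~\ref{alg:classic}, reading each query twice. Every miss causes a fault, so it suffices to count faults. The phases depend only on $\sigma$, and the first has at most $k$ faults. A later phase starts with the $k$ pages of the previous phase in the cache, and reads some number $m\ge1$ of other pages, each of which faults once. By Lemma~\ref{lem:phase}, its expected number of faults is at most
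\[
\rho m+ke^{-\rho}\le\rho\,(k+m-h).
\]

Let the optimum do its loading for each query just before the two passes, so that it holds every page when that page is read. Our phase and the previous one together read $k+m$ distinct pages, so the optimum loads at least $k+m-h$ pages during them. When we sum over the phases, each load is counted at most twice, and there are at most $l\cdot\OPT(\sigma)$ loads.
\end{proof}

\subsection{A Lower Bound for the Competitive Ratio}

The input below first shows the pages in bundles, so that an offline algorithm can cheaply collect those it will need. It then asks for them one at a time, at random.

\begin{theorem}\label{thm:lower}
Suppose that $L=\ln\frac{k+1}{k-h+l+1}\ge2$ and $N\ge3k$. For every randomized online algorithm $\ALG$ there are sequences $\sigma$, with $\E[\ALG(\sigma)]$ arbitrarily large, such that
\[
\frac{\E[\ALG(\sigma)]}{\OPT(\sigma)}\ge l\,(L-\ln L-1).
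\]
In particular, no smaller competitive ratio is achievable.
\end{theorem}

\begin{proof}
Put $q=\lceil (d+l)L/l\rceil$ and $m=l(q-1)-d$. Then
\begin{equation}\label{eq:param}
\frac mq=l-\frac{d+l}{q}\ge l\Big(1-\frac1L\Big),\qquad d+m<(d+l)L,\qquad l\le m\le k .
\end{equation}
Let $S$ be the initial offline cache. Fix sets $F\subseteq S\subseteq V$ with $|F|=l-1$ and $|V|=k+m$, and let $n=|V\setminus F|\ge k$. The input consists of rounds of the following form.
\begin{enumerate}
\item Request the $l(q-1)$ pages of $V\setminus S$ in $q-1$ queries.
\item Request $F\cup\{p\}$ for independent uniformly random $p\in V\setminus F$, until the union $S'$ of these queries has $h$ pages. The next round uses $S'$ as its set $S$.
\end{enumerate}

Suppose an offline algorithm starts a round holding $S$, and let $Q$ be the first query of stage~2. It can avoid evicting any of the $h-l$ pages of $S'\setminus Q$, since this leaves room for any query. Every page of $V$ is in its cache at some time before stage~2, so after serving $Q$ it holds exactly $S'$. Hence it pays at most $q$ per round.

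An online cache contains at most $k-l+1=n-m$ of the $n$ possible queries of stage~2. So, whatever the past, each query drawn is a miss with probability at least $m/n$. Whether another query is drawn depends only on the past, so the expected number of misses is at least $m/n$ times the expected number of draws. When $j$ pages of $V\setminus F$ are still undrawn, the next new page takes $n/j$ draws on average, and the stage ends when $j=d+m$. By \eqref{eq:param}, the expected online cost of a round is thus at least
\[
\sum_{j=d+m+1}^{n}\frac mj\;\ge\; m\ln\frac{k+1}{d+m+1}\;\ge\; ql\Big(1-\frac1L\Big)(L-\ln L)\;\ge\; ql\,(L-\ln L-1).
\]
By averaging, some fixed sequence of $K$ rounds costs $\ALG$ at least $K$ times this amount in expectation. On that sequence $1\le\OPT\le Kq$, and $K$ is arbitrary.
\end{proof}

\begin{remark}\label{rem:range}
Theorem 4.4 of \cite{QE} asserts, for $\frac{k}{k-h}\ge e$, that some sequence has ratio at least $l(L-\ln L-2)+1$. For $L\ge2$ this follows from Theorem~\ref{thm:lower}. For $\frac16\le L\le2$ the expression is at most $1$, and a single query that misses both caches suffices.

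For $L$ near $0$ the assertion can fail. If $h=l+1$ and $k=l+2$, then $L<1/l$ and the expression exceeds $l(\ln l-2)$. However, only $h$ distinct pages can be requested from one offline miss until the next. The least-recently-used rule therefore pays at most $h(\OPT+1)$, which is a ratio of at most $2l+2$ whenever $\OPT\ge1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

With one tie-breaking rule, query-wise marking is classical marking on a doubled input, and its competitive ratio follows from an argument about single pages. Uniformly random requests give a lower bound that is within a factor $2+o(1)$ of this ratio when $l=O(k-h)$ and $\frac{k}{k-h}\to\infty$. It would be interesting to close this factor, and to find the optimal ratio when $l$ is much larger than $k-h$.

\begin{thebibliography}{9}

\bibitem{Chrobak}
M.~Chrobak, S.~Haney, M.~Liaee, D.~Panigrahi, R.~Rajaraman, R.~Sundaram, and N.~E. Young.
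Online paging with heterogeneous cache slots. arXiv:2206.05579, 2022.

\bibitem{Fiat}
A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and N.~E. Young.
Competitive paging algorithms. \emph{Journal of Algorithms} 12(4):685--699, 1991.

\bibitem{MR}
R.~Motwani and P.~Raghavan. \emph{Randomized Algorithms}. Cambridge University Press, 1995.

\bibitem{otoo}
E.~Otoo, D.~Rotem, and A.~Romosan.
Optimal file-bundle caching algorithms for data-grids. In \emph{Proc.\ ACM/IEEE Conference on Supercomputing}, 2004.

\bibitem{QE}
T.~Qin and S.~R. Etesami.
Optimal online algorithms for file-bundle caching and generalization to distributed caching. arXiv:2011.03212, 2020.

\bibitem{ST}
D.~D. Sleator and R.~E. Tarjan.
Amortized efficiency of list update and paging rules. \emph{Communications of the ACM} 28(2):202--208, 1985.

\bibitem{Y91}
N.~E. Young.
On-line caching as cache size varies. In \emph{Proc.\ 2nd ACM--SIAM Symposium on Discrete Algorithms}, 241--250, 1991.

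\bibitem{Y94}
N.~E. Young.
The $k$-server dual and loose competitiveness for paging. \emph{Algorithmica} 11(6):525--541, 1994. arXiv:cs/0205044.

\end{thebibliography}

\section{Appendix I: Marking Without the Tie-Breaking Rule}

Let $\UMARK$ be Algorithm~\ref{alg:query} without the clause in italics. In this appendix a \emph{phase} is a maximal run of queries with no erasure of marks inside it, as in \cite{QE}. A completed phase requests at least $k-l+1$ distinct pages, so it can leave up to $l-1$ unmarked pages in the cache. These pages are harmless when $d$ is large compared with $l$, but not when it is small.

\begin{proposition}\label{prop:true}
If $\frac{k}{k-h}<e$ or $k-h\ge4(l-1)$, then $\UMARK$ also satisfies the bound of Theorem~\ref{thm:upper}.
\end{proposition}

\begin{proof}
Take $\lambda$ and $\rho\ge1$ as in that theorem. We first check that
\begin{equation}\label{eq:slack}
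ke^{-\rho}+(\rho-1)(l-1)\le\rho d .
\end{equation}
This is clear if $\lambda<1$. Otherwise $l-1\le d/4$ and $ke^{-\rho}=d\lambda/\sqrt e$, so it suffices that $4\lambda/\sqrt e\le3\rho+1$. The inequality $\ln\lambda\le\lambda/6+\ln6-1$ gives $3\rho+1\ge\frac52\lambda$, and $\frac52>4/\sqrt e$.

Fix a phase other than the first. Let $P$ be its set of pages and $P'$ that of the previous phase, and condition on the cache $B\supseteq P'$ at its start. Put $u=|P'\cup P|-k$ and $m=|P\setminus B|=|B\cup P|-k$, so that $1\le u\le m\le u+l-1$.

A query that introduces a page not yet seen in these two phases raises the number of pages seen to a new value in $\{k+1,\dots,k+u\}$. So there are at most $u$ such queries. By the first case of Lemma~\ref{lem:twice}, the phase is a run of Algorithm~\ref{alg:classic} from $B$ with no marks, and every other miss causes a fault on a page of $B$. By Lemma~\ref{lem:phase} and \eqref{eq:slack}, the expected cost of the phase is at most
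\[
u+(\rho-1)(u+l-1)+ke^{-\rho}\le\rho\,(k+u-h).
\]
The optimum loads at least $k+u-h$ pages during the two phases, and we sum as before.
\end{proof}

The next construction adapts the example of Fiat et al.\ \cite[Section 3]{Fiat} showing that classical marking is not $H_k$-competitive.

\begin{proposition}\label{prop:false}
Fix $d\ge1$ and $l\ge4d$, and let $h=k-d$ and $N\ge3k$. As $k\to\infty$, the competitive ratio of $\UMARK$ is at least $(\mu-o(1))\ln k$, where
\[
\mu=2l-d+\frac{l(l-1)}{3l-1-d}>2l .
\]
For large $k$ this exceeds the ratio $2l\rho$ of Theorem~\ref{thm:upper}.
\end{proposition}

\begin{proof}
We have $\mu>2l$ because $d(3l-1-d)\le\frac l4(3l-2)<l(l-1)$. The last assertion then follows from the first, since $\rho\le\ln k$ for large $k$.

Let $a=2l-1-d$, so that $l\le a\le 2l$. Split the initial offline cache into sets $A,B,R$ with $|A|=|B|=a$, and let $X$ be a set of $l$ other pages. The input consists of rounds of the following form.
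\begin{enumerate}
\item Request two queries whose union is $A$.
\item Request a uniformly random set $D$ of $l$ pages outside $A\cup B\cup R\cup X$.
\item Request the pages of $R$ one at a time, each together with $l-1$ pages of $D$.
\item Let the new $X$ be the $l$ lowest-numbered pages of $A$. Then replace the pair $(A,B)$ by $(B,\,(A\setminus X)\cup D)$.
\end{enumerate}
An offline algorithm that holds $A\cup B\cup R$ pays once per round, by evicting the new $X$ when $D$ arrives. A round requests $h-a+l=k-l+1$ distinct pages, and the next round opens with $l$ different pages. So the rounds are exactly the phases of $\UMARK$.

Consider a round other than the first, and let $C$ be the online cache at its start. It contains the set $R\cup B\cup X$ requested in the previous round, and only $l-1$ other pages. Hence
\[
\E|D\cap C|\le \frac{l(l-1)}{N-h-l}=o(1).
\]
Exactly $l-1$ of the pages of $C$ that are not requested in this round survive it. The candidates are treated alike and include the $a+l$ pages of $B\cup X$. So each page of $B$, which is the next round's $A$, survives with probability at most $\frac{l-1}{a+l}$. From the third round on, the number $m=|(A\cup D)\setminus C|$ therefore satisfies
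\[
\E[m]\ge a+l-\frac{a(l-1)}{a+l}-o(1)=\mu-o(1).
\]

Throughout stage~3, exactly $m$ pages of $C$ are absent. Given $C$ and the queries of the round, they form a uniformly random subset of the pages of $C$ not yet requested in the round. When $j$ pages of $R$ remain to be requested, there are at most $j+k-|R|\le j+4l$ such pages. The expected cost of the round is thus at least
\[
\E[m]\sum_{j=1}^{|R|}\frac1{j+4l}\ge(\mu-o(1))\ln k .
\]
Taking arbitrarily many rounds, and fixing the sets $D$ by averaging, completes the proof.
\end{proof}

We do not determine exactly where, between the ranges of Propositions~\ref{prop:true} and~\ref{prop:false}, the bound starts to fail for $\UMARK$.

\end{document}
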